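\documentclass[reqno,oneside]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,lmodern,shuffle}
\usepackage[paper=a4paper,margin=3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\e}{\mathbf e}
\newcommand{\X}{\mathcal X}
\newcommand{\V}{\mathcal V}
\newcommand{\letter}[1]{\mathtt{#1}}
\newcommand{\Out}{\mathsf{out}}
\newcommand{\For}{\mathsf{for}}
\DeclareMathOperator{\ISS}{ISS}

\begin{document}

\title[Generalized iterated-sums signatures: a classification]{Character properties and transformation rules of generalized iterated-sums signatures: a classification}
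\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
J.~Diehl, K.~Ebrahimi-Fard and N.~Tapia showed that the generalized iterated-sums signature attached to a formal diffeomorphism is a character, and that two kinds of polynomial transformations of a time series act linearly on its iterated sums. We turn both results into classifications. We find all alphabets over which the character property holds, including the smallest one for the signatures of F.~Király and H.~Oberhauser, and we show that over the full alphabet the nonlinearity need not be invertible. We then prove that an arbitrary map between real time series acts linearly on generalized iterated-sums signatures if and only if it is computed by a finite program of nested loops. This program is unique.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Iterated sums are widely used as features of sequential data \cite{DET2020,KO2019,TBO2020}. One reason is that they turn nonlinear operations into linear ones. A product of two entries of the \emph{iterated-sums signature} $\ISS$ is a linear combination of entries, because $\ISS$ is a character of the quasi-shuffle algebra \cite{DET2020,Hoffman2000}. Moreover, after certain nonlinear transformations of the data, the new signature is a linear function of the old one.

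Both phenomena were studied by J.~Diehl, K.~Ebrahimi-Fard and N.~Tapia \cite{DET}. Motivated by the higher-order signatures of F.~Király and H.~Oberhauser \cite{KO2019}, they attached a \emph{generalized iterated-sums signature} $\ISS^f$ to each formal diffeomorphism $f$. Its alphabet consists of all monomials in the increments. They proved that $\ISS^f$ is a linear function of $\ISS$, and hence a character for a deformed quasi-shuffle product \cite[Proposition 3.9, Corollary 3.10]{DET}. They also proved that a polynomial map, applied either to the increments or to the values of a time series, acts linearly on $\ISS$ \cite[Theorems 3.18 and 3.21]{DET}. These results give sufficient conditions. Here we find conditions that are necessary and sufficient.

For the character property, we allow as alphabet any linear space $E$ of polynomials without constant term. If $f$ is a formal diffeomorphism and $\log(1+f)=\sum_k\lambda_kt^k$, then $\ISS^f$ is a character for some product of words over $E$ if and only if
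\[
  E^k\subset E\quad\text{whenever }\lambda_k\ne0
\]
(Theorem~\ref{thm:char}). For the Király--Oberhauser signature of order $p$, one has to add to the original letters exactly the monomials of degree greater than $p$. Over the full alphabet, we obtain the character property for every nonzero $f$, invertible or not.

Our main result, Theorem~\ref{thm:main}, determines all transformation rules. Let $\Theta$ be any map from $d$-dimensional to $e$-dimensional real time series. We assume no continuity, no causality and no bound on the length of the output. We show that every entry of $\ISS^f(\Theta x)$ is a linear combination of entries of $\ISS(x)$ if and only if $\Theta$ is computed, up to translation and time warping, by a \emph{loop program}. Such a program runs forwards or backwards through the input in finitely many nested loops. It emits increments that are polynomials in the increments at the current loop positions and in the iterated sums between these positions. The program is uniquely determined by $\Theta$. The two polynomial transformations of \cite{DET} are programs with one forward loop and one output instruction. The theorem holds for every nonzero $f$, and it is enough to test the entries over a finite alphabet, for instance the monomials of degree one and two.

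For iterated integrals, the transformation rule for polynomial maps is due to L.~Colmenarejo and R.~Preiß \cite{CP2020}. Preiß \cite[Section 8]{Preiss} calls a map of path spaces \emph{regular} if it acts linearly on signatures, and constructs a class of examples that contains time reversal and concatenation powers. Our theorem classifies the regular maps in the discrete setting, where we know of no earlier classification. For $d=e=1$ it concerns transformations of ordered alphabets for quasisymmetric functions, of which ordinal sums and lexicographic products are the classical examples \cite{KLT1997}. Nested loops come from the theory of polyregular string functions, and we use a version of the domination lemma of M.~Bojańczyk, S.~Kiefer and N.~Lhote \cite{BKL2019}. In their work, output positions are described by tuples of input positions by hypothesis. Here such a description has to be deduced from linearity.

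Section~\ref{sec:qsh} fixes notation and recalls the algebraic background. Section~\ref{sec:char} treats the character property. In Section~\ref{sec:trans} we define loop programs, prove the classification and derive two consequences.

\section{Quasi-shuffle algebra and iterated sums}
\label{sec:qsh}

We mostly follow the notation of \cite{DET}. Let $A=\{\letter1,\dotsc,\letter d\}$, and let $S(A)=\bigoplus_{n\ge1}S^nA$ be the algebra of polynomials on $\R^d$ without constant term. Its product is written with square brackets. The monomials $[\letter i_1\dotsm\letter i_n]$, called \emph{brackets of size $n$}, form a basis $\mathfrak A$. The tensor algebra $H_d=T(S(A))$ has the words over $\mathfrak A$ as a basis. We write $\e$ for the empty word, $\ell(w)$ for the length of $w$, and $|w|$ for its weight, which is the sum of the sizes of its letters. The quasi-shuffle product has unit $\e$ and satisfies
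\[
  ua\star wb=(u\star wb)a+(ua\star w)b+(u\star w)[ab],\qquad a,b\in S(A).
\]
Omitting the last term gives the shuffle product $\shuffle$. With the deconcatenation coproduct $\Delta$, the algebra $(H_d,\star)$ is a Hopf algebra \cite{Hoffman2000}.

We describe a time series $x=(x_0,\dotsc,x_N)$ in $\R^d$ by its list of increments $z=(z_1,\dotsc,z_N)$, where $z_j=x_j-x_{j-1}$. Let $\X_d$ be the set of finite lists in $\R^d$ modulo insertion and deletion of zero vectors. Thus $\X_d$ is the set of time series modulo translation and time warping. Under concatenation it is the free monoid on $\R^d\setminus\{0\}$. The iterated-sums signature is given on $w=a_1\dotsm a_k$ by
\[
  w(z)\coloneqq\langle\ISS(z),w\rangle=\sum_{j_1<\dotsb<j_k}a_1(z_{j_1})\dotsm a_k(z_{j_k}).
\]
The signature over a subinterval is that of a sublist, so we omit time indices. By \cite[Theorem 3.4]{DET2020}, the quasi-shuffle identity and Chen's identity hold:
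\begin{equation}
\label{eq:basic}
  (u\star w)(z)=u(z)\,w(z),\qquad \ISS(zz')=\ISS(z)\ISS(z').
\end{equation}

\subsection{Maps induced by formal power series}

Let $f=\sum_{k\ge1}c_kt^k$ be a nonzero real power series. Its \emph{order} is the least $r$ with $c_r\neq0$, and $f$ is a \emph{formal diffeomorphism} if $r=1$. The generalized iterated-sums signature is the word series
\[
  \ISS^f(z)=\prod_{j=1}^N\Bigl(1+f\Bigl(\sum_{a\in\mathfrak A}a(z_j)\,a\Bigr)\Bigr),
\]
where all products are concatenation products and the factors are ordered by $j$. Define a linear map $\Psi_f\colon H_d\to H_d$ by $\Psi_f(\e)=\e$ and
\[
  \Psi_f(a_1\dotsm a_n)=\sum_{k\ge1}\ \sum_{i_1+\dotsb+i_k=n}c_{i_1}\dotsm c_{i_k}\,[a_1\dotsm a_{i_1}]\dotsm[a_{n-i_k+1}\dotsm a_n].
\]
Expanding the product gives, for $f$ of any order, the formula of \cite[Proposition 3.9]{DET}:
\begin{equation}
\label{eq:psi}
  \langle\ISS^f(z),w\rangle=\langle\ISS(z),\Psi_f(w)\rangle.
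\end{equation}
The map $\Psi_f$ is a coalgebra morphism \cite{FPT2016}, and $\Psi_{f_1}\circ\Psi_{f_2}=\Psi_{f_1\circ f_2}$ \cite{HI2017}. Both facts are polynomial identities in the coefficients, so they too hold in every order. Hoffman's exponential $\Psi_{\exp-1}$ is an algebra isomorphism from $(H_d,\shuffle)$ to $(H_d,\star)$ \cite{Hoffman2000}. For a formal diffeomorphism $f$, the map $\Psi_f$ is bijective, and the deformed product of \cite{DET} is
\[
  u\star_fw=\Psi_f^{-1}\bigl(\Psi_f(u)\star\Psi_f(w)\bigr).
\]

\subsection{Iterated sums with marked times}

A finite subset $K=\{q_1<\dotsb<q_k\}$ of a linearly ordered set cuts its complement into $k+1$ \emph{gaps}, numbered $0,\dotsc,k$ from left to right. Let $z$ be a family in $\R^d$ indexed by that set, with finitely many nonzero terms, and let $z|_i$ be its restriction to the $i$th gap. We put
\[
  L_k\coloneqq H_d\otimes\bigl(S(A)\otimes H_d\bigr)^{\otimes k}.
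\]
For $h=u_0\otimes a_1\otimes u_1\otimes\dotsb\otimes a_k\otimes u_k$ we define
\[
  h(z;K)\coloneqq u_0(z|_0)\,a_1(z_{q_1})\,u_1(z|_1)\dotsm a_k(z_{q_k})\,u_k(z|_k),
\]
and we extend linearly in $h$. Note that $h(z;K)=0$ if $z_q=0$ for some $q\in K$.

It will be convenient to use rational times. Let $\V$ be the space of finitely supported families $(z_q)_{q\in\Q}$ in $\R^d$. Each of them represents an element of $\X_d$. For finite $I\subset\Q$, let $\V_I\cong(\R^d)^I$ be the subspace of families supported in $I$. The group $G$ of increasing bijections of $\Q$ acts on $\V$ by $(gz)_{gq}=z_q$. We write $G_K$ for the pointwise stabilizer of $K$. Every increasing bijection between two finite subsets of $\Q$ extends to an element of $G$.

A function on $\V$ has \emph{degree at most $D$} if it is a polynomial of degree at most $D$ on each $\V_I$. It is then, in a unique way, a possibly infinite linear combination of monomials $\prod_{q\in I}a_q(z_q)$ with $I$ finite and $a_q\in\mathfrak A$. We call $I$ the \emph{index set} of the monomial.

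\begin{lemma}
\label{lem:marked}
Let $K\subset\Q$ have $k$ elements. Then $h\mapsto h(\,\cdot\,;K)$ is a linear bijection from $L_k$ onto the space of $G_K$-invariant functions of bounded degree in which every monomial has an index set containing $K$.
\end{lemma}

\begin{proof}
Take a monomial whose index set contains $K$. Reading its brackets from left to right gives a word $u_i$ in each gap and a bracket $a_i$ at each point of $K$. Two monomials lie in the same $G_K$-orbit exactly when these data agree. The sum over the orbit is $h(\,\cdot\,;K)$ for the basis element $h=u_0\otimes a_1\otimes\dotsb\otimes u_k$. There are finitely many orbits in each degree, so the orbit sums form a basis of the stated space.
\end{proof}

For $K=\emptyset$ this is the description of time-warping invariants in \cite{DET2020}. In particular, an element $w\in H_d$ is determined by the function $z\mapsto w(z)$.

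\section{The character property}
\label{sec:char}

By an \emph{alphabet} we mean a linear subspace $E\subset S(A)$. We regard $T(E)$ as a subspace of $H_d$, and we write $E^k$ for the span of the products $[a_1\dotsm a_k]$ with all $a_i\in E$.

\begin{definition}
The signature $\ISS^f$ has the \emph{character property over $E$} if there is a bilinear product $\circledast$ on $T(E)$ such that
\[
  \langle\ISS^f(z),u\circledast w\rangle=\langle\ISS^f(z),u\rangle\,\langle\ISS^f(z),w\rangle
\]
for all $u,w\in T(E)$ and $z\in\X_d$.
\end{definition}

By \eqref{eq:basic}, \eqref{eq:psi} and Lemma~\ref{lem:marked}, this holds if and only if $\Psi_f(T(E))$ is closed under $\star$. In that case $\circledast$ can be chosen commutative and associative, with unit $\e$. Indeed, let $T^+(E)$ be the span of the nonempty words, choose a linear section $\sigma$ of $\Psi_f\colon T^+(E)\to\Psi_f(T^+(E))$, and put $u\circledast w=\sigma(\Psi_f(u)\star\Psi_f(w))$ on $T^+(E)$.

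\begin{theorem}
\label{thm:char}
Let $f$ have order $r$, let $\lambda=\log(1+f)=\sum_k\lambda_kt^k$, and let $E$ be an alphabet. Consider the condition
\begin{equation}
\label{eq:cond}
  E^k\subset E^r\quad\text{for every $k$ with }\lambda_k\ne0.
\end{equation}
\begin{enumerate}
\item If \eqref{eq:cond} holds, then $\ISS^f$ has the character property over $E$. In particular, it has the character property over $S(A)$ for every nonzero $f$.
\item If $f$ is a formal diffeomorphism, then \eqref{eq:cond} is also necessary. When it holds, the product is unique and is the restriction of $\star_f$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The series $\lambda$ also has order $r$. We claim that $\Psi_\lambda(T(E))=T(E^r)$. The inclusion $\subset$ follows from \eqref{eq:cond}. The space $T(E^r)$ is spanned by the words $b_1\dotsm b_m$ in which each $b_i$ is a product of $r$ elements of $E$. Let $w\in T(E)$ be the word of length $rm$ that lists these factors in order. A composition of $rm$ into parts of size at least $r$ either equals $(r,\dotsc,r)$ or has fewer than $m$ parts. Hence $\Psi_\lambda(w)-\lambda_r^m\,b_1\dotsm b_m$ is a combination of words over $E^r$ of length less than $m$. Induction on $m$ proves the claim.

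Since $f=\exp(\lambda)-1$, we obtain $\Psi_f(T(E))=\Psi_{\exp-1}(T(E^r))$. The space $T(E^r)$ is closed under $\shuffle$, so its image under Hoffman's exponential is closed under $\star$. For $E=S(A)$ we have $E^k\subset E^r$ for all $k\ge r$, so \eqref{eq:cond} holds.

(2) Let $r=1$ and suppose that $\Psi_f(T(E))$ is closed under $\star$. For $a\in E$, let $w_m=a\dotsm a$ be the word of length $m$. By the definition of $\Psi_f$,
\[
  \sum_{m\ge0}t^m\,\Psi_f(w_m)(z)=\prod_j\bigl(1+f(t\,a(z_j))\bigr)=\exp\Bigl(\sum_{k\ge1}\lambda_kt^k\sum_ja(z_j)^k\Bigr).
\]
Take logarithms and compare coefficients of $t^k$. By \eqref{eq:basic} and Lemma~\ref{lem:marked}, the one-letter word $\lambda_k[a^k]$ is a $\star$-polynomial in $\Psi_f(w_1),\dotsc,\Psi_f(w_k)$. It therefore lies in $\Psi_f(T(E))$. Now $\Psi_f$ is injective and multiplies one-letter words by $c_1$, so $\lambda_k[a^k]\in T(E)\cap S(A)=E$. By polarization the powers $[a^k]$ span $E^k$, and \eqref{eq:cond} follows. Finally, any admissible product satisfies $\Psi_f(u\circledast w)=\Psi_f(u)\star\Psi_f(w)$, so it agrees with $\star_f$.
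\end{proof}

\begin{corollary}
\label{cor:minimal}
Let $f$ be a formal diffeomorphism, and let $\Gamma_f$ be the additive monoid generated by $\{k-1:\lambda_k\neq0\}$. Among the alphabets that contain $S^1A$ and over which $\ISS^f$ has the character property there is a smallest one, namely
\[
  E_f=\bigoplus_{m\in\Gamma_f}S^{m+1}A.
\]
Over a nonzero finite-dimensional alphabet, the character property holds if and only if $f=\exp(c_1t)-1$.
\end{corollary}

\begin{proof}
Let $\lambda_k\ne0$. A product of brackets of sizes $m_1+1,\dotsc,m_k+1$ has size $1+(k-1)+\sum_im_i$, so $E_f^k\subset E_f$. If $E$ satisfies \eqref{eq:cond} and contains $S^1A$ and $S^{m+1}A$, then $S^{m+k}A\subset E^k\subset E$. By induction, $E\supset E_f$. For the last statement, an element $a$ of maximal degree in $E$ has $[a^k]\notin E$ for all $k\ge2$. Thus \eqref{eq:cond} holds exactly when $\lambda=c_1t$.
\end{proof}

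\begin{example}
For the Cayley transform $1+f=(1+t)/(1-t)$ we have $\lambda=2\sum_{k\text{ odd}}t^k/k$, so $E_f$ is spanned by the brackets of odd size. The deformation is the one associated with the hyperbolic tangent, studied in \cite{BNT2022,Keilthy2022}.
\end{example}

\subsection{The signatures of F.~Király and H.~Oberhauser}

The signature of order $p\ge1$ from \cite{KO2019} is the restriction of $\ISS^{f_p}$ to $T(S^1A)$, where $f_p=t+t^2/2!+\dotsb+t^p/p!$. In \cite[Section 3.1.1]{DET} its character property is restored by adding all brackets. We can now say which of them are needed.

\begin{corollary}
We have $E_{f_p}=S^1A\oplus\bigoplus_{n>p}S^nA$. Thus every bracket of size greater than $p$ is necessary, and the brackets of sizes $2,\dotsc,p$ can all be omitted.
\end{corollary}

\begin{proof}
Since $1+f_p=\exp(t)+O(t^{p+1})$,
\[
  \sum_kk\lambda_kt^{k-1}=\frac{f_p'}{1+f_p}=1-\frac{t^p}{p!\,(1+f_p)}=1-\frac{t^p}{p!}\exp(-t)+O(t^{2p+1}).
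\]
So $\lambda_k=0$ for $0<k-1<p$, and $\lambda_k\neq0$ for $p\le k-1\le2p$. Hence $\Gamma_{f_p}=\{0,p,p+1,\dotsc\}$.
\end{proof}

\section{Transformations of the time series}
\label{sec:trans}

Fix $d,e\ge1$, and let $B=\{\letter1,\dotsc,\letter e\}$ and $H_e=T(S(B))$. For an $e$-tuple $h\in L_k^e$, the vector $h(z;K)\in\R^e$ is defined componentwise.

\begin{definition}
\emph{Programs of level $k\ge0$} are defined inductively. Such a program is a finite list of instructions, each of one of the following two kinds:
\begin{itemize}
\item $\Out(h)$, where $h\in L_k^e$ is nonzero;
\item $\For(i,\epsilon,\Pi')$, where $0\le i\le k$, $\epsilon\in\{+,-\}$, and $\Pi'$ is a nonempty program of level $k+1$.
\end{itemize}
A program contains finitely many instructions in total. A \emph{loop program} is a program of level $0$.
\end{definition}

A program of level $k$ is run on a list $z=(z_1,\dotsc,z_N)$ together with a set $K\subset\{1,\dotsc,N\}$ of $k$ marked times. Its instructions are executed in order. The instruction $\Out(h)$ appends the increment $h(z;K)$ to the output. The instruction $\For(i,\epsilon,\Pi')$ lets $j$ run through the $i$th gap of $K$, upwards if $\epsilon=+$ and downwards if $\epsilon=-$, and for each $j$ it runs $\Pi'$ with the marks $K\cup\{j\}$. Inserting a zero into $z$ only inserts zeros into the output. A loop program $\Pi$, started with $K=\emptyset$, therefore defines a map $\Theta_\Pi\colon\X_d\to\X_e$.

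\begin{theorem}
\label{thm:main}
Let $f\in t\R[[t]]$ be nonzero, and let $E\subset S(B)$ be an alphabet containing $S^nB\oplus S^{n+1}B$ for some $n\ge1$. For an arbitrary map $\Theta\colon\X_d\to\X_e$, the following are equivalent.
\begin{enumerate}
\item For every $w\in T(E)$ there is $u\in H_d$ such that $\langle\ISS^f(\Theta z),w\rangle=\langle\ISS(z),u\rangle$ for all $z\in\X_d$.
\item There is a number $D$ such that, for every $N\ge0$, there are finitely many polynomial maps $p_1,\dotsc,p_M\colon(\R^d)^N\to\R^e$ of degree at most $D$ with $\Theta z=(p_1(z),\dotsc,p_M(z))$ for all $z\in(\R^d)^N$.
\item $\Theta=\Theta_\Pi$ for a loop program $\Pi$.
\item There is an algebra morphism $\Lambda_\Theta\colon(H_e,\star)\to(H_d,\star)$ such that
\[
  \langle\ISS^{\tilde f}(\Theta z),w\rangle=\langle\ISS(z),\Lambda_\Theta\Psi_{\tilde f}(w)\rangle
\]
for all nonzero $\tilde f\in t\R[[t]]$, all $w\in H_e$ and all $z\in\X_d$.
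\end{enumerate}
The program $\Pi$ and the morphism $\Lambda_\Theta$ are uniquely determined by $\Theta$.
\end{theorem}

\begin{example}
Let $P\colon\R^d\to\R^e$ be a nonzero polynomial map with $P(0)=0$, and consider the program $\For(0,+,\Out(h))$. If $h(z;\{j\})=P(z_j)$, it applies $P$ to the increments, and $\Lambda_\Theta$ is the map $\Phi^P$ of \cite[Theorem 3.18]{DET}. Now let
\[
  h(z;\{j\})=P(x_{j-1}+z_j)-P(x_{j-1}),\qquad x_{j-1}=z_1+\dotsb+z_{j-1}.
\]
By \eqref{eq:basic} this defines an element of $L_1^e$. The program applies $P$ to the values of the time series started at $0$, and $\Lambda_\Theta$ is the map $\Lambda_P$ of \cite[Theorem 3.21]{DET}.
\end{example}

\begin{example}
Time reversal is a backward loop with output $-z_j$. The lead--lag transformation is a forward loop with the two outputs $(z_j,0)$ and $(0,z_j)$. For $d=e=1$, the program
\[
  \For\bigl(0,+,\For(0,+,\Out(\e\otimes[\letter1]\otimes\e\otimes[\letter1]\otimes\e))\bigr)
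\]
produces the $\binom N2$ increments $z_1z_2,\ z_1z_3,\ z_2z_3,\ z_1z_4,\dotsc$. Here $\Lambda_\Theta([\letter1^k])=[\letter1^k][\letter1^k]$ and
\[
  \Lambda_\Theta([\letter1][\letter1])=[\letter1^2][\letter1][\letter1]+[\letter1][\letter1^2][\letter1]+[\letter1][\letter1][\letter1^2]+3\,[\letter1][\letter1][\letter1][\letter1].
\]
\end{example}

\begin{remark}
Brackets of a single size do not suffice, whatever $f$ is. Take $E=S^nB$, fix $v\ne0$ in $\R^e$, and let $\Theta z$ be the list of the vectors $z_j^{(1)}v$, sorted by the value of $z_j^{(1)}$. After restriction to $T(E)$, the factors of $\ISS^f(\Theta z)$ commute. The sorting is therefore invisible, and (1) holds. Condition (2) fails for $N=2$, because the minimum of two numbers is not a polynomial.
\end{remark}

\begin{remark}
The theorem is false for complex time series. Let $d=e=1$ and $b_0=(1)$. Let $b_k$ be the list $b_{k-1}$ followed by $\zeta_kb_{k-1}$, where $\zeta_k^k=-1$. By Chen's identity and induction, the entries of $\ISS(b_k)$ of weights $1,\dotsc,k$ vanish. Let $\Theta z$ be the concatenation of the lists $\sigma_k(z)b_k$ for $k\ge1$, where $\sigma_k$ is the $k$th elementary symmetric polynomial. Only finitely many of these lists are nonzero. The entries of $\ISS(\Theta z)$ of weight $m$ depend only on the first $m$ lists, so (1) holds. But a generic input of length $N$ yields at least $2^N$ nonzero increments, while the output of a loop program has polynomially bounded length.
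\end{remark}

The proof of Theorem~\ref{thm:main} has two ingredients. The first recovers polynomial increments from polynomial signature entries. The second describes the possible orders in which these increments can be listed.

\subsection{Polynomial families of time series}

Let $\mathfrak E$ be the set of brackets over $B$ of size $n$ or $n+1$, and put $\varphi(v)=\sum_{b\in\mathfrak E}b(v)\,b$ for $v\in\R^e$. For a power series $F\ne1$ with constant term $1$, and for $z\in\X_e$, consider the word series
\[
  \Sigma^F(z)=F(\varphi(z_1))\dotsm F(\varphi(z_N)).
\]
For $F=1+f$, its entries are those of $\ISS^f(z)$ at the words over $\mathfrak E$.

\begin{proposition}
\label{prop:poly}
The map $\Sigma^F$ is injective on $\X_e$. Moreover, let $Z\colon\R^m\to\X_e$ be any map such that every entry of $\Sigma^F(Z(s))$ is a polynomial in $s$. Then there is a finite list of polynomial maps $\R^m\to\R^e$ whose values at $s$ represent $Z(s)$, for every $s\in\R^m$.
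\end{proposition}

We will read off increments as quotients of entries, as in the inversion of the signature of an axis path \cite{LX2017}. To isolate one term we use that the tensors involved are piecewise symmetric; compare \cite{LP2026}.

\begin{proof}
\emph{Step 1: a reduction.} Inverting $\Sigma^F(z)$ and then reversing all words gives $\Sigma^{1/F}(z)$. The entries of $\Sigma^{1/F}(z)$ are thus fixed polynomials in the entries of $\Sigma^F(z)$, and the proposition for $1/F$ implies the proposition for $F$. If $F^k$ and $F^{-l}$ were both polynomials for some $k,l\ge1$, then $F^{kl}$ would be a unit of $\R[t]$, which forces $F=1$. Replacing $F$ by $1/F$ if necessary, we may assume that no positive power of $F$ is a polynomial.

\emph{Step 2: isolating one term.} Delete the zeros of $z$ and group the rest into \emph{runs}: $\mu_1$ copies of $v_1$, then $\mu_2$ copies of $v_2$, and so on up to $v_R$, with $v_i\ne v_{i+1}$. Write $F^{\mu_i}=\sum_k\gamma_{i,k}t^k$. Then
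\begin{equation}
\label{eq:runs}
  \Sigma^F(z)=\sum_{k_1,\dotsc,k_R\ge0}\gamma_{1,k_1}\dotsm\gamma_{R,k_R}\,\varphi(v_1)^{k_1}\dotsm\varphi(v_R)^{k_R}.
\end{equation}
A \emph{test of rank $R'\ge1$} is a concatenation product
\[
  w=u_1\,\omega_1\,u_2\dotsm\omega_{R'-1}\,u_{R'},
\]
where the $u_i$ are nonempty words over $\mathfrak E$ and $\omega_i=b_ib_i'-b_i'b_i$ with $b_i,b_i'\in\mathfrak E$. Pairing a term of \eqref{eq:runs} with $w$ assigns a run to each position of $w$, in weakly increasing order. The pairing vanishes if the two positions of some $\omega_i$ receive the same run. Hence $\langle\Sigma^F(z),w\rangle=0$ if $R'>R$. If $R'=R$, only one term can contribute, and
\begin{equation}
\label{eq:test}
  \langle\Sigma^F(z),w\rangle=\prod_{i=1}^R\gamma_{i,\ell(u_i)+\nu_i}\,[u_i](v_i)\ \prod_{i=1}^{R-1}\bigl(b_i(v_i)b_i'(v_{i+1})-b_i'(v_i)b_i(v_{i+1})\bigr).
\end{equation}
Here $[u_i]$ is the product of the letters of $u_i$, and $\nu_i\in\{0,1,2\}$ is the number of factors $\omega$ adjacent to $u_i$.

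Call a test of rank $R$ \emph{adapted} to $z$ if all letters of the $u_i$ have size $n$ and \eqref{eq:test} is nonzero. Every nonempty $z$ has an adapted test. Indeed, for $v\ne0$ there is a bracket $b$ of size $n$ with $b(v)\ne0$, and then $v^{(\alpha)}=[b\alpha](v)/b(v)$ for all $\alpha\in B$. So the line through $\varphi(v)$ determines $v$. Thus $\varphi(v_i)$ and $\varphi(v_{i+1})$ are linearly independent, and the second product in \eqref{eq:test} can be made nonzero. By Step 1, so can the first.

For an adapted test $w$, let $w^{i,\alpha}$ be obtained by replacing the first letter $b$ of $u_i$ by $[b\alpha]$. By \eqref{eq:test},
\begin{equation}
\label{eq:ratio}
  v_i^{(\alpha)}=\frac{\langle\Sigma^F(z),w^{i,\alpha}\rangle}{\langle\Sigma^F(z),w\rangle}.
\end{equation}

\emph{Step 3: injectivity.} The number of runs is the largest rank of a test with nonzero value, or zero if there is no such test. If $\Sigma^F(z)=\Sigma^F(z')$, then $z$ and $z'$ have the same number of runs and the same adapted tests. Either both are empty, or by \eqref{eq:ratio} they have the same first nonzero increment $v_1$. In the second case we cancel the invertible factor $F(\varphi(v_1))$ and use induction on the length.

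\emph{Step 4: polynomiality.} For each $s$, record the number of runs of $Z(s)$, their multiplicities, and one adapted test if $Z(s)$ is nonempty. There are countably many possible records, and $\R^m$ is not a countable union of proper algebraic subsets. So the record is constant on some Zariski dense set $\Omega$. Call it $(R,\mu_1,\dotsc,\mu_R,w)$. By \eqref{eq:ratio}, the run values $v_i(s)$ of $Z(s)$ are given on $\Omega$ by rational functions, which we also denote by $v_i$.

Fix $i$ and $\alpha$. Let $w_l$ be the test obtained from $w$ by replacing $u_i$ with $l\ge1$ copies of the letter $[\alpha^n]$. On $\Omega$, formula \eqref{eq:test} gives
\[
  \langle\Sigma^F(Z(s)),w_l\rangle=\gamma_{i,l+\nu_i}\,\kappa(s)\,\bigl(v_i^{(\alpha)}(s)\bigr)^{nl},
\]
where $\kappa$ is a nonzero rational function that does not depend on $l$. The left side is a polynomial, and by density the equality is an identity of rational functions. By Step 1, $\kappa\cdot(v_i^{(\alpha)})^{nl}$ is therefore a polynomial for infinitely many $l$. An irreducible factor of the reduced denominator of $v_i^{(\alpha)}$ could not be cancelled by $\kappa$ for large $l$. Hence $v_i^{(\alpha)}$ is a polynomial.

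Let $Z'(s)$ be the list of $\mu_1$ copies of $v_1(s)$, then $\mu_2$ copies of $v_2(s)$, and so on. It is the empty list if $R=0$. The entries of $\Sigma^F(Z'(s))$ and $\Sigma^F(Z(s))$ are polynomials that agree on $\Omega$, hence everywhere. By Step 3, $Z'(s)$ represents $Z(s)$ for every $s$.
\end{proof}

The injectivity also explains why we work with $\X_d$ and $\X_e$. A map between actual time series that satisfies condition (1) automatically descends to these quotients.

\subsection{Invariant linear orders}

Each $g\in G$ extends uniquely to an increasing bijection of $\R$. For finite $K\subset\Q$, the real numbers fixed by $G_K$ are exactly the elements of $K$. In particular, $G_I\subset G_K$ if and only if $K\subset I$.

The next two lemmas are essentially known, and we prove them for completeness. The first is the standard description of the open subgroups of $G$. Its analogue for the real line underlies the theory of Delannoy categories, where linearly ordered sets with a group action also appear \cite{CHS2025,HSS2022}. The second is the Rational Domination Lemma of \cite[Lemma 14]{BKL2019}, with finitely many parameters.

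\begin{lemma}
\label{lem:support}
If a subgroup $U\subset G$ contains $G_I$ for a finite set $I$, then $U=G_K$ for a finite set $K$.
\end{lemma}

\begin{proof}
Choose $K$ of least cardinality with $G_K\subset U$. Suppose that $gK\ne K$ for some $g\in U$, and pick $q\in K\setminus gK$. The group $G_{gK}=gG_Kg^{-1}$ lies in $U$. It contains elements that move $q$ in either direction and are the identity outside a small neighbourhood of $q$. These elements belong to $U'=U\cap G_{K\setminus\{q\}}$. The subgroup $G_K\subset U'$ is transitive on each of the two gaps next to $q$. So $U'$ is transitive on the gap of $K\setminus\{q\}$ that contains $q$. It also contains the stabilizer $G_K$ of $q$, whence $U'=G_{K\setminus\{q\}}$. This contradicts the choice of $K$. Thus $U$ preserves $K$, and so fixes it pointwise.
\end{proof}

\begin{lemma}
\label{lem:dom}
Let $J\subset\Q$ be finite, and let $O$ be a $G_J$-orbit of increasing $m$-tuples in $\Q\setminus J$, with $m\ge1$. For every $G_J$-invariant linear order $\prec$ on $O$, there are an index $i$ and a sign $\epsilon$ such that $a\prec b$ whenever $\epsilon a_i<\epsilon b_i$.
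\end{lemma}

\begin{proof}
The orbit $O$ is the set of rational points of a convex open subset of $\R^m$. Let $a\in O$ and $\eta\in\Q^m\setminus\{0\}$. Take a rational $t>0$ such that every $|t\eta_l|$ is less than half of every distance between distinct points of $J\cup\{a_1,\dotsc,a_m\}$. The $G_J$-orbit of the pair $(a,a+t\eta)$ then depends only on the signs of the coordinates of $\eta$, zero being a possible sign. Call $\eta$ \emph{positive} if $a\prec a+t\eta$. This too depends only on the signs. The bound on $t$ is locally uniform in $a$, and uniform along any segment with endpoints in $O$. It follows that exactly one of $\eta$ and $-\eta$ is positive, and that a sum of positive vectors is positive.

Let $\xi_l$ be the positive one among the $l$th unit vector and its opposite. The relation ``$\xi_i-\xi_l$ is positive'' is a strict linear order on the indices. So there is an $i$ for which $\xi_i-\xi_l$ is positive for all $l\ne i$. The vectors $\xi_i$ and $\xi_i+\xi_l$ are positive as well. Hence $s\xi_i+s'\xi_l$ is positive for all rationals $s>0$ and $s'$, and all $l\ne i$. Let $\epsilon$ be the sign of the nonzero coordinate of $\xi_i$. By taking sums, every $\eta$ with $\epsilon\eta_i>0$ is positive. If $\epsilon a_i<\epsilon b_i$, we divide the segment from $a$ to $b$ into small equal steps and obtain $a\prec b$.
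\end{proof}

\begin{definition}
Let $J\subset\Q$ be finite. A \emph{labelled $J$-order} is a linearly ordered set $(Y,\prec)$ with an order-preserving action of $G_J$, such that:
\begin{itemize}
\item there are finitely many orbits;
\item the stabilizer of each $y\in Y$ is $G_{K(y)}$ for a finite set $K(y)\supset J$;
\item each $y$ carries a nonzero label $h_y\in L_{|K(y)|}^e$, and labels are constant on orbits.
\end{itemize}
Isomorphisms are required to preserve the order, the action and the labels.
\end{definition}

The set $K(y)$ is unique, and $K(gy)=gK(y)$. A program $\Pi$ of level $|J|$ gives a labelled $J$-order $Y(\Pi,J)$ if we let its loops run over rational times. Precisely, $Y(\Pi,J)$ is an ordered sum with one piece for each instruction in the list $\Pi$. The piece of $\Out(h)$ is a single point with label $h$. The piece of $\For(i,\epsilon,\Pi')$ is the ordered sum of the sets $Y(\Pi',J\cup\{q\})$, where $q$ runs through the $i$th gap of $J$ in direction $\epsilon$. An element $y$ is thus an occurrence of an output instruction together with values of the enclosing loop variables. The group acts on these values, and $K(y)$ consists of them and of $J$. For a loop program and $z\in\V$,
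\begin{equation}
\label{eq:run}
  \Theta_\Pi z=\bigl(h_y(z;K(y))\bigr)_{y\in Y(\Pi,\emptyset)}.
\end{equation}
Only those $y$ with $K(y)$ inside the support of $z$ can give a nonzero term, and there are finitely many of them.

\begin{proposition}
\label{prop:order}
Every labelled $J$-order $Y$ is isomorphic to $Y(\Pi,J)$ for exactly one program $\Pi$ of level $|J|$.
\end{proposition}

\begin{proof}
The empty order corresponds to the empty program only. For nonempty $Y$ we use induction on the \emph{height} $\max_y|K(y)|-|J|$.

\emph{Blocks.} The \emph{block} of $y$ is the set of $y'$ with $g_1y\preceq y'\preceq g_2y$ for some $g_1,g_2\in G_J$. In that case $g_2^{-1}y'\preceq y\preceq g_1^{-1}y'$, so $y$ and $y'$ have the same block. The blocks therefore partition $Y$ into finitely many invariant intervals. In $Y(\Pi,J)$ they are exactly the pieces of the instructions, because every orbit in the piece of a loop meets all its summands, and a gap has no endpoints. So it suffices to show that each block $C$ comes from exactly one instruction. The block of a fixed point is that point alone, and it comes from a unique output instruction. Assume from now on that $C$ has no fixed point.

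\emph{Existence.} The map $y\mapsto K(y)\setminus J$ identifies each orbit in $C$ with an orbit of increasing tuples, since the stabilizers agree. Choose one such orbit $O$, and take $i$ and $\epsilon$ from Lemma~\ref{lem:dom}. Suppose first that $\epsilon=+$. For $y\in C$ put
\[
  \pi(y)=\sup\{a_i:a\in O,\ a\preceq y\}.
\]
There are $a,b\in O$ with $a\preceq y\preceq b$, and the lemma gives $a_i\le\pi(y)\le b_i$. So $\pi(y)$ is a real number outside $J$, lying between two points of the gap that contains the $i$th coordinates of $O$. The map $\pi$ is weakly increasing and $G_J$-equivariant. In particular $G_{K(y)}$ fixes $\pi(y)$, so $\pi(y)\in K(y)\setminus J$. If $\epsilon=-$, we apply the same construction to the opposite order on $C$. In both cases we obtain an equivariant map $\pi$ from $C$ onto one gap of $J$, say the $i_0$th, such that
\begin{equation}
\label{eq:lead}
  \pi(y)\in K(y)\setminus J\ \text{ for all }y,\qquad \epsilon\pi\text{ is weakly increasing}.
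\end{equation}
Thus $C$ is the ordered sum of the fibres of $\pi$ in direction $\epsilon$.

Fix $q$ in that gap. If $g\in G_J$ maps one point of $\pi^{-1}(q)$ to another, then $gq=q$. So $\pi^{-1}(q)$ has finitely many $G_{J\cup\{q\}}$-orbits, and it is a nonempty labelled $(J\cup\{q\})$-order of smaller height. By induction there is an isomorphism $\psi$ from it to some $Y(\Pi',J\cup\{q\})$. The rule $gy\mapsto g\psi(y)$, for $g\in G_J$, is well defined. It is an isomorphism from $C$ to the piece of $\For(i_0,\epsilon,\Pi')$.

\emph{Uniqueness.} In the piece of any loop, the outermost loop variable is an equivariant map satisfying \eqref{eq:lead}. Let $(\pi,\epsilon)$ and $(\pi',\epsilon')$ be two such pairs on $C$. On each orbit, $\pi$ and $\pi'$ are coordinates of the tuple. If the coordinates or the signs differed, a small perturbation of a tuple $a$ would give a tuple $b$ with $\epsilon\pi(a)<\epsilon\pi(b)$ and $\epsilon'\pi'(a)>\epsilon'\pi'(b)$. This would imply both $a\prec b$ and $b\prec a$. So $C$ determines the direction, the gap and the fibres. By induction the fibres determine $\Pi'$.
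\end{proof}

\subsection{Proof of the classification}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
$(1)\Rightarrow(2)$. Fix $N$ and apply Proposition~\ref{prop:poly}, with $F=1+f$, to the map $(\R^d)^N\to\X_e$ induced by $\Theta$. This gives polynomial maps $p_1,\dotsc,p_M$, and it remains to bound their degrees. Let $r$ be the order of $f$, let $2k$ be the even number among $n$ and $n+1$, and put $\rho(v)=\|v\|^{2k}$ with the Euclidean norm. Then $\rho\in E$, and the word $w=\rho\dotsm\rho$ of length $r$ satisfies $\Psi_f(w)=c_r[\rho^r]$. By (1) and \eqref{eq:psi} there is $u\in H_d$, independent of $N$, with
\[
  c_r\sum_{l=1}^M\|p_l(z)\|^{2kr}=u(z).
\]
The leading homogeneous parts of the summands are nonnegative, so they cannot cancel. Hence $2kr\deg p_l$ is at most the largest weight of a word in $u$, for every nonzero $p_l$.

$(2)\Rightarrow(3)$. Let $I\subset\Q$ be finite. On $\V_I$, the map $\Theta$ is represented by a list of polynomial maps of degree at most $D$, none of which vanishes identically. This list is unique, because two such lists agree term by term on the dense open set where none of their members vanishes. Let $Y_I$ be the ordered set of its positions. Different positions may carry the same polynomial.

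Let $I\subset I'$. If we restrict the list for $I'$ to $\V_I$ and delete the members that vanish identically, then by uniqueness we get the list for $I$. This defines increasing injections $Y_I\to Y_{I'}$ that are compatible with composition. Let $Y$ be their direct limit, a linearly ordered set, and regard each $Y_I$ as a subset of $Y$. For $y\in Y$, the polynomials at position $y$ fit together to a nonzero function $p_y\colon\V\to\R^e$ of degree at most $D$. By construction,
\begin{equation}
\label{eq:Y}
  Y_I=\{y\in Y:p_y|_{\V_I}\ne0\},\qquad\Theta z=(p_y(z))_{y\in Y}.
\end{equation}

For $g\in G$, the families $z$ and $gz$ represent the same element of $\X_d$. So the lists for $I$ and $gI$ agree up to renaming the variables, and the increasing bijections $Y_I\to Y_{gI}$ are compatible with the injections above. They define an order-preserving action of $G$ on $Y$ with
\begin{equation}
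\label{eq:equiv}
  p_{gy}(gz)=p_y(z).
\end{equation}
The group $G_I$ fixes $Y_I$ pointwise.

Let $I$ be the index set of any monomial occurring in $p_y$. Then $|I|\le D$, and $y\in Y_I$ by \eqref{eq:Y}. Since $G$ is transitive on the subsets of each finite size, $Y$ has finitely many orbits. The stabilizer of $y$ contains $G_I$. By Lemma~\ref{lem:support} it equals $G_{K(y)}$ for a finite set $K(y)$, and $K(y)\subset I$. This inclusion holds for every monomial of $p_y$, and $p_y$ is $G_{K(y)}$-invariant by \eqref{eq:equiv}. Lemma~\ref{lem:marked} now gives a unique nonzero $h_y\in L^e_{|K(y)|}$ with $p_y=h_y(\,\cdot\,;K(y))$. By \eqref{eq:equiv}, $h_{gy}=h_y$. Thus $Y$ is a labelled $\emptyset$-order. By Proposition~\ref{prop:order} it is isomorphic to some $Y(\Pi,\emptyset)$. Comparing \eqref{eq:run} with \eqref{eq:Y} gives $\Theta=\Theta_\Pi$.

$(3)\Rightarrow(4)$. Let $D$ bound the degrees of the finitely many outputs in $\Pi$. For a word $w\in H_e$, the function $z\mapsto w(\Theta_\Pi z)$ on $\V$ is $G$-invariant and has degree at most $D|w|$. By Lemma~\ref{lem:marked} it is given by a unique element $\Lambda_\Theta(w)\in H_d$. We extend $\Lambda_\Theta$ linearly. It is an algebra morphism by \eqref{eq:basic}, and the formula in (4) follows from \eqref{eq:psi}. The case $\tilde f=t$ shows that $\Lambda_\Theta$ is unique.

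$(4)\Rightarrow(1)$. Take $u=\Lambda_\Theta\Psi_f(w)$.

\emph{Uniqueness of the program.} Suppose that $\Theta=\Theta_\Pi$, and let $Y$ be the labelled order built from $\Theta$ above. For finite $I$, consider those $y\in Y(\Pi,\emptyset)$ for which $h_y(\,\cdot\,;K(y))$ does not vanish identically on $\V_I$. By \eqref{eq:run} they index a list of nonzero polynomial maps that represents $\Theta$ on $\V_I$, so they are identified with $Y_I$. Every $y$ occurs for some $I$, by Lemma~\ref{lem:marked} and because $h_y\neq0$. These identifications respect the injections, the action and the functions $p_y$, hence also the labels. Therefore $Y(\Pi,\emptyset)\cong Y$, and Proposition~\ref{prop:order} determines $\Pi$.
\end{proof}

\subsection{Hopf algebra morphisms and invertible transformations}

Following \cite{Preiss}, we call the maps in Theorem~\ref{thm:main} \emph{regular}. By (4) they are closed under composition, with $\Lambda_{\Theta'\circ\Theta}=\Lambda_\Theta\circ\Lambda_{\Theta'}$. It was observed in \cite{DET} that $\Phi^P$ is a Hopf algebra morphism and that $\Lambda_P$ in general is not. We can list all regular maps with this property.

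\begin{corollary}
Let $\Theta$ be regular. Then $\Lambda_\Theta$ is a Hopf algebra morphism if and only if $\Theta$ replaces every increment $v$ by a list $(P_1(v),\dotsc,P_m(v))$, for fixed $m\ge0$ and fixed polynomial maps with $P_l(0)=0$.
\end{corollary}

\begin{proof}
By Chen's identity, evaluating $\Delta\Lambda_\Theta(w)$ and $(\Lambda_\Theta\otimes\Lambda_\Theta)\Delta w$ at a pair $(z,z')$ gives $w(\Theta(zz'))$ and $w(\Theta(z)\Theta(z'))$. By Lemma~\ref{lem:marked} and the injectivity in Proposition~\ref{prop:poly}, $\Lambda_\Theta$ respects $\Delta$ if and only if $\Theta$ respects concatenation. Such a map preserves the empty list, so $\Lambda_\Theta$ then also respects the counit. It is determined by its values on single increments, and these have the stated form by condition (2) with $N=1$. Conversely, every map of the stated form respects concatenation.
\end{proof}

\begin{corollary}
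\label{cor:inv}
Let $\Theta\colon\X_d\to\X_e$ be a regular bijection with regular inverse. Then $d=e$, the map $\Theta$ preserves the number of nonzero increments, and its program is a single loop containing a single output instruction. If $d=1$, there is $c\ne0$ such that $\Theta$ is one of the two maps
\[
  (z_1,\dotsc,z_N)\mapsto(cz_1,\dotsc,cz_N),\qquad(z_1,\dotsc,z_N)\mapsto(cz_N,\dotsc,cz_1).
\]
\end{corollary}

\begin{proof}
Let $z=(z_1,\dotsc,z_N)$ with all $z_j\ne0$. Let $W_z$ be the span of the functionals $w\mapsto\frac{d}{dt}\big|_{t=0}w(\beta(t))$ on $H_d$, where $\beta$ is any polynomial curve in any $(\R^d)^{N'}$ such that $\beta(0)$ represents $z$. By the chain rule, $W_z$ is spanned by two families. The first consists of the $(N+1)d$ partial derivatives with respect to a zero increment inserted at one of the $N+1$ possible places. The second consists of the $Nd$ partial derivatives with respect to the $z_j$.

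These functionals are linearly independent. Put $\rho(v)=\|v\|^2$. A word of length $N+1$ with one letter $v^{(\alpha)}$ and all other letters $\rho$ is annihilated by all of them except one, and this singles out each member of the first family. A word of length $N$ with $j$th letter $\rho(v)(v^{(\alpha)}-z_j^{(\alpha)})$ and all other letters $\rho$ then singles out one member within the second family. Hence $\dim W_z=(2N+1)d$.

By condition (2), $\Theta$ and its inverse send polynomial curves to polynomial curves. So the transpose of the isomorphism $\Lambda_\Theta$ maps $W_z$ onto $W_{\Theta z}$. Taking the empty list on either side gives $d\ge e$ and $e\ge d$. It follows that $d=e$ and that $N$ is preserved.

In the notation of \eqref{eq:Y}, a generic $z\in\V_I$ now shows that $|Y_I|=|I|$. The lists for $\Theta$ and $\Theta^{-1}$ therefore define polynomial self-maps $\tau_N$ and $\tau_N'$ of $(\R^d)^N$. They are mutually inverse on lists without zeros, hence everywhere. Write $Y_{\{q\}}=\{y_q\}$, so that $gy_q=y_{gq}$. If $K(y_q)$ were empty, then $y_q$ would not depend on $q$. We would get $\tau_2(v,0)=\tau_2(0,v)$, contradicting injectivity. So $K(y_q)=\{q\}$, the $y_q$ are distinct, and by counting they exhaust $Y$. The program is thus a single loop with a single output.

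For $d=1$, the component of $\tau_N$ emitted at time $j$ is divisible by $z_j$. It is irreducible, being the image of a variable under an automorphism of the polynomial ring. So it is a nonzero constant times $z_j$. Setting the other variables to zero shows that this constant is the one for $N=1$.
\end{proof}

\section{Conclusion / Outlook}

We have given necessary and sufficient conditions for the two linearization properties studied in \cite{DET}. For a formal diffeomorphism $f$, the alphabets with the character property depend only on which coefficients of $\log(1+f)$ vanish (Theorem~\ref{thm:char}). The transformations that act linearly do not depend on $f$ at all, and they are in bijection with loop programs (Theorem~\ref{thm:main}).

Three questions are not settled here. For series of order at least two, we have shown only that \eqref{eq:cond} is sufficient. For $d\ge2$, Corollary~\ref{cor:inv} does not say which output instructions give invertible maps. Finally, one would like a classification of the regular maps of \cite{Preiss} for iterated integrals. Our degree bound uses the positivity of sums of even powers of the increments, and these sums are not available in that setting.

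\end{document}
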